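# Tight Approximation Guarantees for Minimum-Cost Information Selection with Misclassification Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to choose a cheapest set of information sources for a test among $m$ hypotheses, subject to a bound on the misclassification penalty under every true state. Bhargav, Ghasemi and Sundaram gave a greedy guarantee for this problem that requires distinct penalties and scales with an inverse submodularity ratio. A reduction to set cover gives the ratio $2\ln m+1$. We present a deterministic polynomial-time algorithm for arbitrary penalties and costs with ratio $\ln N+o(\ln m)$, where $N$ is at most the number of ordered pairs of hypotheses that an optimal solution leaves *indistinguishable*. If every row of the penalty matrix has either at most $m^\beta$ tolerable entries or at most $m^\beta$ intolerable ones, the ratio is $(1+\beta+o(1))\ln m$. We then prove that the constant $1+\beta$ is optimal for every $\beta\in[0,1]$, unless P = NP. In particular, the approximation threshold of the general problem is $2\ln m$, twice that of test cover. The same reduction closes a factor-two gap for red-blue separation on graphs.

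## 1 Introduction

A system that pays for its sensors rarely needs to tell every state of the world from every other. An airspace monitor may have to identify each hostile aircraft almost exactly, while a confusion between two gliders does no harm. Bhargav et al. (2024) model such requirements by a penalty matrix and one penalty bound for each true state. Their Minimum-Cost Information Set Selection (MCIS) problem asks for the cheapest set of sources that meets all the bounds. The problem is NP-hard, so one must settle for an approximation. We determine the best ratio that an efficient algorithm can guarantee, and how that ratio depends on the number of tolerated errors. Both very strict and very lenient requirements admit the ratio $(1+o(1))\ln m$, even when they are mixed in one instance. Intermediate requirements can force a ratio twice as large.

### 1.1 Related Work

Ye et al. (2021) study source selection for Bayesian learning under a total variation criterion. Bhargav et al. (2025) consider budgeted selection with penalties when sources may be removed. Our subject is the minimum-cost problem.

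Another line of work concerns test cover, where all pairs of $m$ items must be separated. The set cover algorithm of Chvátal (1979) gives a ratio of about $2\ln m$. Berman et al. (2005) obtain $1+\ln m$ for unit-cost binary tests using an entropy potential, with an asymptotically matching lower bound. The method extends to weighted, multi-valued tests at an additive loss of $O(\ln\ln m)$; see Chen et al. (2014). Cui (2007) sharpens the analysis of the set cover algorithm by exploiting pairs that the optimum separates more than once. These improvements rely on the requirement that every pair be separated. When only red-blue pairs of a graph must be separated, Dev et al. (2022) give a $2\ln m$ algorithm and $(1-\eta)\ln m$ hardness, for every $\eta>0$.

Our starting point is the MCIS guarantee of Bhargav et al. (2024). For a certain potential $z$, they state that a greedy run of $T$ steps satisfies

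$$
c(\mathcal I_g)\le\Big(1+\frac1\gamma\log\frac{z(\mathcal D)-z(\emptyset)}{z(\mathcal D)-z(\mathcal I_g^{T-1})}\Big)c(\mathcal I^*). \tag{1}
$$

The value of $\gamma$ that they certify is the smallest gap between two penalties in a row, divided by the largest such gap. It is at most $1/(m-1)$, and it is zero if a row contains a tie. The dependence on the penalties is inherent in their algorithm (Appendix B). It can be avoided by applying Chvátal's algorithm to the pairs that must be separated. The ratio is then one plus the logarithm of the number of those pairs, and we take this stronger bound as our baseline.

### 1.2 Contributions

First, we give an algorithm whose ratio is governed by the pairs that a solution leaves unseparated (Theorem 1). For instance, if each hypothesis tolerates $m^{o(1)}$ errors, the ratio drops from the baseline $(2-o(1))\ln m$ to $(1+o(1))\ln m$. Second, we prove a matching lower bound for every leading constant between 1 and 2 (Theorem 2). To our knowledge, no hardness beyond $\ln m$ was known for MCIS or red-blue separation. The results are asymptotic in $m$, and we have not optimized the lower-order terms.

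## 2 Minimum-Cost Information Set Selection Problem

We use the model of Bhargav et al. (2024). There are hypotheses $\Theta=\{\theta_1,\dots,\theta_m\}$ and sources $\mathcal D=\{1,\dots,n\}$. Source $i$ has cost $c_i>0$ and likelihoods $\ell_i(\cdot\mid\theta)$. We write $c(\mathcal I)=\sum_{i\in\mathcal I}c_i$ and $[k]=\{1,\dots,k\}$.

**Assumption 1.** *The likelihoods are known, strictly positive distributions on finite sets. Given the true state, observations are independent across sources and i.i.d. over time.*

**Definition 1 (Observationally Equivalent Set; Ye et al., 2021).** Source $i$ *separates* $\theta$ and $\theta'$ if $\ell_i(\cdot\mid\theta)\ne\ell_i(\cdot\mid\theta')$. The set $F_\theta(\mathcal I)$ consists of the hypotheses that no source in $\mathcal I$ separates from $\theta$.

These sets partition $\Theta$, and we call them the *classes* of $\mathcal I$. Predicting $\theta_q$ when the truth is $\theta_p$ incurs the penalty $\xi_{pq}$. The matrix $\Xi=[\xi_{pq}]$ is row stochastic with zero diagonal. Ties are allowed.

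**Problem 1 (MCIS).** Given bounds $R_{\theta_p}\in[0,1]$, solve

$$
\min_{\mathcal I\subseteq\mathcal D}c(\mathcal I)\quad\text{s.t.}\quad\max_{\theta_q\in F_{\theta_p}(\mathcal I)}\xi_{pq}\le R_{\theta_p}\quad\forall\theta_p\in\Theta .
$$

Call the entry $(p,q)$ *critical* if $\xi_{pq}>R_{\theta_p}$, and *tolerable* otherwise. Let $E$ be the set of unordered pairs $\{\theta_p,\theta_q\}$ for which $(p,q)$ or $(q,p)$ is critical. An information set is feasible exactly when it separates every pair in $E$. We assume that $E\ne\emptyset$ and that $\mathcal D$ is feasible.

**Definition 2 (Residual Ambiguity).** For $\mathcal J\subseteq\mathcal D$, let

$$
U(\mathcal J)=\sum_{\theta\in\Theta}|F_\theta(\mathcal J)|,\qquad
V(\mathcal J)=\sum_{q=1}^m\ \max_{B\text{ class of }\mathcal J}\big|\{\theta_p\in B:(p,q)\text{ is critical}\}\big|.
$$

The *residual ambiguity* of $\mathcal J$ is $N(\mathcal J)=\max\{m,\min\{U(\mathcal J),V(\mathcal J)\}\}$. It lies in $[m,m^2]$.

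### 2.1 Grouping of Pairs and Greedy Algorithm

We will divide $E$ into about $N(\mathcal I^*)$ groups, each of which behaves like a single element of a set cover instance. The groups are built from a fractional selection $x\in[0,1]^n$. When the construction fails, it returns an inequality that separates $x$ from an optimal solution. This is the round-or-cut approach of Carr et al. (2000). All proofs are in Appendix A.

Fix $\varepsilon\in(0,1/20]$ and put $Z=8\varepsilon^{-2/\varepsilon^2}$. For $A\subseteq E$ and $S\subseteq\Theta$, let $A_S$ be the set of pairs of $A$ with both ends in $S$.

**Definition 3 (Stable Partition).** A partition of $\Theta$ is *stable* for $A$ if every part $S$ and every source $i$ satisfy

$$
\sum_{C\text{ class of }\{i\}}|A_{S\cap C}|^{1-\varepsilon}\le|A_S|^{1-\varepsilon}. \tag{2}
$$

Given such a partition, let $A'$ be the union of the sets $A_S$ over its parts. We designate one end of each $e\in A_S$ as its *head* $r(e)$, by one of two rules.

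- *Degree rule:* choose an end of smaller degree in the graph $A_S$, breaking ties arbitrarily.
- *Row rule:* for $e=\{\theta_p,\theta_q\}$, choose an end $\theta_p$ such that $(p,q)$ is critical.

For $e\in A_S$ and $i\in\mathcal D$, define

$$
w_i(e)=\frac{|\{e'\in A_S: r(e')\in F_{r(e)}(\{i\})\}|}{|A_S|}\in(0,1].
$$

Thus $w_i(e)$ is the fraction of heads that source $i$ confuses with $r(e)$. It depends on $e$ only through $r(e)$. The first lemma says that, on average, a source with small $w_i(e)$ must separate $e$.

**Lemma 1.** *For nonempty $A$, a stable partition with $|A'|\ge|A|^{1-\varepsilon}$ can be found in polynomial time. Under either rule, every source $i$ satisfies*

$$
\sum_{e\in A'\text{ not separated by }i}\big(w_i(e)^{-\varepsilon}-1\big)\le|\{e\in A':i\text{ separates }e\}|. \tag{3}
$$

Let $M\ge m$. We say that $M$ and the rule *fit* $\mathcal J$ if we use the degree rule and $U(\mathcal J)\le M$, or the row rule and $V(\mathcal J)\le M$. The second lemma says that the sources of such a set jointly make the weights small.

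**Lemma 2.** *If $M$ and the rule fit $\mathcal J$, and $|A'|\ge M$, then*

$$
\sum_{e\in A'}\prod_{i\in\mathcal J}w_i(e)\le\sqrt{2M|A'|}.
$$

Let $d_x(e)$ be the sum of $x_i$ over the sources that separate $e$. A *grouping* is a partition of $E$ into groups $G$, each with an exponent $\alpha_G\in(0,1]$. For a nonempty set $W$ of pairs, let $u_i(W)$ be the fraction of $W$ that source $i$ does not separate. A grouping is *good for $x$* if

$$
\sum_i x_i\big(1-u_i(W)^{\alpha_G}\big)\ge1-10\varepsilon\quad\text{for every group }G\text{ and every nonempty }W\subseteq G. \tag{4}
$$

---

**Algorithm 1: Group or Cut**

**Input:** $x\in[0,1]^n$, $M\ge m$, a head rule. **Output:** a grouping or a vector $a\in[0,1]^n$.

1. If some $e\in E$ has $d_x(e)<1-\varepsilon$, return the indicator vector of the sources that separate $e$.
2. Put all pairs with $d_x(e)\ge2$ into one group with exponent $1/2$. Let $A$ be the rest of $E$.
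3. While $|A|^{1-\varepsilon}\ge ZM$:
   - (a) Compute the partition of Lemma 1, the set $A'$, the heads and the weights.
   - (b) Let $A^-=\{e\in A':\sum_i x_i(1-w_i(e)^{\varepsilon^2})<1-2\varepsilon\}$. If $|A^-|\ge|A'|/2$, return the vector with entries $a_i=\frac1{|A^-|}\sum_{e\in A^-}(1-w_i(e)^{\varepsilon^2})$.
   - (c) Let $y(e)=\sum_{i\text{ not separating }e}x_i(w_i(e)^{-\varepsilon}-1)$. Remove from $A$ all $e\in A'\setminus A^-$ with $y(e)\le8$. Divide these pairs into new groups according to their head, each with exponent $\varepsilon$.
4. Make each remaining pair a group with exponent 1, and return the grouping.

---

**Lemma 3.** *Algorithm 1 runs in polynomial time and has the following properties.*

*(a) If it returns a vector $a$, then $a\cdot(\mathbf 1_{\mathcal J}-x)\ge\varepsilon$ for every feasible $\mathcal J$ that $M$ and the rule fit.*

*(b) If it returns a grouping, that grouping is good for $x$, and $\sum_G|G|^{\alpha_G}\le2ZMm^{3\varepsilon}$.*

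Given a grouping, let $G(\mathcal I)$ be the set of pairs in $G$ that $\mathcal I$ does not separate. Our potential is

$$
\Phi(\mathcal I)=\sum_G|G(\mathcal I)|^{\alpha_G}.
$$

---

**Algorithm 2: Grouped Greedy Algorithm for MCIS**

**Input:** an MCIS instance and $\varepsilon$. **Output:** a feasible set $\mathcal I_g$.

Run steps 1–3 for both head rules, every $M=2^jm$ with integer $0\le j\le\lceil\log_2m\rceil$, and every $K=c_i(1+\varepsilon)^l$ with $i\in\mathcal D$ and integer $0\le l\le\lceil\log_{1+\varepsilon}n\rceil$. Return the cheapest set recorded.

1. Set $x=0$.
2. Call Algorithm 1 until it returns a grouping, making at most $\lfloor n^2/\varepsilon^2\rfloor+1$ calls. Whenever it returns a vector $a$, replace $x$ by the Euclidean projection of $x+(\varepsilon/n)a$ onto $\{x'\in[0,1]^n:c\cdot x'\le K\}$.
3. If a grouping was found, start from $\mathcal I=\emptyset$. While $\Phi(\mathcal I)>0$, add a source $i$ maximizing $(\Phi(\mathcal I)-\Phi(\mathcal I\cup\{i\}))/c_i$. Record $\mathcal I$.

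---

**Theorem 1.** *Algorithm 2 is deterministic and runs in time polynomial in the input size and $1/\varepsilon$. Its output is feasible and satisfies, for every feasible $\mathcal J$,*

$$
c(\mathcal I_g)\le\frac{1+\varepsilon}{1-10\varepsilon}\Big(\ln N(\mathcal J)+3\varepsilon\ln m+\frac2{\varepsilon^2}\ln\frac1\varepsilon+5\Big)c(\mathcal J). \tag{5}
$$

*In particular, for a suitable $\varepsilon=\varepsilon(m)$ and any optimal solution $\mathcal I^*$,*

$$
c(\mathcal I_g)\le\Big(\ln N(\mathcal I^*)+O\big((\ln m)^{2/3}(\ln\ln m)^{1/3}\big)\Big)c(\mathcal I^*). \tag{6}
$$

The constants in (5) are for exact arithmetic. Appendix A.4 shows that finite precision suffices for (6). For small $m$ the baseline bound is better, and running both algorithms gives the smaller of the two bounds.

The guarantee can also be read directly from the penalty matrix.

**Corollary 1.** *MCIS can be approximated in polynomial time within*

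*(a) $\ln N_0+o(\ln m)$, where $N_0$ is the number of tolerable entries;*

*(b) $\ln(md)+o(\ln m)$, if each row has at most $d$ tolerable entries or at most $d$ critical entries. Rows of both kinds may occur in the same instance.*

The cost guarantee involves no randomness. For completeness, we record the standard finite-sample consequence of feasibility. Let $\mu_t$ be the Bayesian belief after $t$ joint observations from $\mathcal I_g$, starting from the uniform prior. Let $\rho<1$ be the largest value of $\sum_o\sqrt{\ell_{\mathcal I_g}(o\mid\theta)\ell_{\mathcal I_g}(o\mid\theta')}$ over pairs separated by $\mathcal I_g$, where $\ell_{\mathcal I_g}$ is the joint likelihood.

**Corollary 2.** *Let $\theta_p$ be the true state, let $\delta,\mu_{th}\in(0,1)$, and put $t_0=\lceil\ln(m/(\delta\sqrt{\mu_{th}}))/\ln(1/\rho)\rceil$. With probability at least $1-\delta$, the following holds for all $t\ge t_0$. Every hypothesis outside $F_{\theta_p}(\mathcal I_g)$ has belief below $\mu_{th}$, and every hypothesis of maximum belief has penalty at most $R_{\theta_p}$.*

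## 3 Hardness of Minimum-Cost Information Set Selection

We now show that the leading terms above cannot be improved. A direct reduction from set cover spends a hypothesis on each element, and therefore stops at $\ln m$. We instead modify the set cover construction of Lund and Yannakakis (1994), Feige (1998) and Moshkovitz (2015). We take its elements to be vectors, and represent each vector by a *pair* of hypotheses that store its coordinates between them. A source reads only one coordinate, so it can act on whichever hypothesis stores that coordinate. In this way, $m$ hypotheses encode nearly $m^{1+\beta}$ elements.

**Theorem 2.** *Fix $\beta\in[0,1]$ and $\eta\in(0,1)$. It is NP-hard to approximate MCIS within $(1+\beta-\eta)\ln m$. This holds with unit costs, binary observations, distinct penalties in each row, and any one of the following restrictions:*

*(a) every row has at most $m^\beta$ critical entries;*

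*(b) every row has at most $m^\beta$ tolerable entries;*

*(c) for $\beta=1$, the hypotheses form two categories, and exactly the errors across categories are critical.*

Together with Corollary 1, this makes $(1+\beta)\ln m$ the approximation threshold of each of these families, unless P = NP. The case $\beta=1$ settles the unrestricted problem.

In red-blue separation (Dev et al., 2022), one is given a graph with red and blue vertices. The goal is to find a smallest vertex set $S$ such that the closed neighborhoods of any red vertex and any blue vertex meet $S$ differently. The $2\ln m$ algorithm of Dev et al. turns out to be asymptotically optimal.

**Corollary 3.** *For every $\eta\in(0,1)$, red-blue separation on $m$-vertex graphs is NP-hard to approximate within $(2-\eta)\ln m$, even on split graphs.*

## 4 Conclusion

We gave an approximation algorithm for MCIS that needs no condition on the penalties. Up to lower-order terms, its ratio is the logarithm of the residual ambiguity of an optimal solution. We also proved matching hardness throughout the range from $\ln m$ to $2\ln m$. It remains open whether the additive term in (6) can be reduced to $O(\ln\ln m)$, as is possible when all pairs must be separated.

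## Appendix A. Proofs

### A.1 Proof of Lemma 1

We use a refinement argument of the kind common in expander decompositions. Start with the partition $\{\Theta\}$. Whenever (2) fails for $S$ and $i$, replace $S$ by its nonempty intersections with the classes of $\{i\}$. Each step strictly refines the partition, so there are fewer than $m$ steps. Each step also increases $\sum_S|A_S|^{1-\varepsilon}$. At the end,

$$
|A'|=\sum_S|A_S|\ge\sum_S|A_S|^{1-\varepsilon}\ge|A|^{1-\varepsilon}.
$$

Now fix $S$ and $i$. A pair $e\in A_S$ that $i$ does not separate lies in $A_{S\cap C}$ for some class $C$ of $\{i\}$. Every pair in $A_{S\cap C}$ has its head in $C$, so $w_i(e)\ge|A_{S\cap C}|/|A_S|$. By (2),

$$
\sum_{e\in A_S\text{ not separated by }i}w_i(e)^{-\varepsilon}\le|A_S|^\varepsilon\sum_C|A_{S\cap C}|^{1-\varepsilon}\le|A_S|.
$$

Subtracting the number of unseparated pairs and summing over $S$ gives (3). ∎

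### A.2 Proof of Lemma 2

Fix a part $S$ with $A_S\neq\emptyset$, and let $\pi$ be the distribution of the head of a uniformly random pair in $A_S$. For a class $B$ of $\mathcal J$ and a source $i\in\mathcal J$, let $C_i(B)$ be the class of $\{i\}$ that contains $B$. Put $Q_B=\prod_{i\in\mathcal J}\pi(C_i(B))$. Distinct classes $B$ give distinct tuples $(C_i(B))_{i\in\mathcal J}$, so

$$
\sum_BQ_B\le\prod_{i\in\mathcal J}\ \sum_{C\text{ class of }\{i\}}\pi(C)=1.
$$

Let $n_B$ count the pairs of $A_S$ with head in $B$, and let $b_S=\max_Bn_B$. Then

$$
\sum_{e\in A_S}\prod_{i\in\mathcal J}w_i(e)=\sum_Bn_BQ_B\le b_S.
$$

It remains to bound $\sum_Sb_S$.

*Degree rule.* If a vertex is the head of $t$ pairs of $A_S$, each of the $t$ other ends has degree at least $t$. Hence $t^2\le2|A_S|$. With $s_S=\max_B|B\cap S|$, this gives $b_S\le s_S\sqrt{2|A_S|}$. Moreover,

$$
\sum_Ss_S^2\le\sum_B\sum_S|B\cap S|^2\le\sum_B|B|^2=U(\mathcal J)\le M.
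$$

The Cauchy–Schwarz inequality yields $\sum_Sb_S\le\sqrt{2M|A'|}$.

*Row rule.* A pair counted by $n_B$ has a head $\theta_p\in B$ and another end $\theta_q\in S$, with $(p,q)$ critical. So $b_S$ is at most the sum of the terms of $V(\mathcal J)$ with $\theta_q\in S$. Therefore $\sum_Sb_S\le V(\mathcal J)\le M\le\sqrt{2M|A'|}$. ∎

### A.3 Proof of Lemma 3

*Returned vectors.* In step 1, feasibility gives $a\cdot\mathbf 1_{\mathcal J}\ge1$, whereas $a\cdot x<1-\varepsilon$.

In step 3(b), we have $a\cdot x<1-2\varepsilon$ and $|A'|\ge|A|^{1-\varepsilon}\ge ZM$. Put $Q(e)=\prod_{i\in\mathcal J}w_i(e)$. By Lemma 2, the mean of $Q$ over $A^-$ is at most

$$
\frac{\sqrt{2M|A'|}}{|A'|/2}\le\sqrt{8/Z}=\varepsilon^{1/\varepsilon^2}.
$$

By Jensen's inequality, the mean of $Q^{\varepsilon^2}$ over $A^-$ is then at most $\varepsilon$. Since $\sum_i(1-t_i)\ge1-\prod_it_i$ for $t_i\in[0,1]$, we obtain $a\cdot\mathbf 1_{\mathcal J}\ge1-\varepsilon$. This proves (a).

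*Condition (4).* Let $W$ be a nonempty subset of a group, and write $u_i=u_i(W)$. Note that $\sum_ix_i(1-u_i)$ is the mean of $d_x$ over $W$.

For a group from step 4, this mean is at least $1-\varepsilon$, because step 1 did not return. For the group from step 2, the inequality $1-\sqrt u\ge(1-u)/2$ gives $\sum_ix_i(1-\sqrt{u_i})\ge1$.

All pairs in a group from step 3(c) have the same head. They therefore have the same weights $w_i$ in the round that created the group. For $u\in[0,1]$ and $w\in(0,1]$, the bound $t^\varepsilon\le1+\varepsilon(t-1)$ gives

$$
u^\varepsilon=w^{\varepsilon^2}(uw^{-\varepsilon})^\varepsilon\le w^{\varepsilon^2}\big(1+\varepsilon(uw^{-\varepsilon}-1)\big)\le w^{\varepsilon^2}+\varepsilon u(w^{-\varepsilon}-1).
$$

The last step uses $uw^{-\varepsilon}-1\le u(w^{-\varepsilon}-1)$, whose right side is nonnegative, and $w^{\varepsilon^2}\le1$. Summing with weights $x_i$,

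$$
\sum_ix_i(1-u_i^\varepsilon)\ge\sum_ix_i(1-w_i^{\varepsilon^2})-\frac\varepsilon{|W|}\sum_{e\in W}y(e)\ge1-2\varepsilon-8\varepsilon.
$$

*Number of rounds.* Multiplying (3) by $x_i$ and summing over $i$ gives

$$
\sum_{e\in A'}y(e)\le\sum_{e\in A'}d_x(e)<2|A'|.
$$

Since $y\ge0$, at most a quarter of $A'$ has $y(e)>8$. A round that reaches step 3(c) has $|A^-|<|A'|/2$, so it removes at least $|A'|/4\ge|A|^{1-\varepsilon}/4$ pairs. By concavity, it lowers $|A|^\varepsilon$ by at least $\varepsilon/4$. There are thus at most $4m^{2\varepsilon}/\varepsilon$ such rounds, which proves the running time bound.

*Size of the grouping.* Each round creates at most $m$ groups, each with fewer than $m$ pairs. The group from step 2 contributes at most $\sqrt{|E|}\le m$. At step 4, we have $|A|=|A|^{1-\varepsilon}|A|^\varepsilon\le ZMm^{2\varepsilon}$. Since $M\ge m$ and $Z\ge1+4/\varepsilon$,

$$
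\sum_G|G|^{\alpha_G}\le m+\frac4\varepsilon m^{1+3\varepsilon}+ZMm^{2\varepsilon}\le2ZMm^{3\varepsilon}.\qquad\blacksquare
$$

### A.4 Proof of Theorem 1

*The greedy step.* This part is the usual potential argument (Wolsey, 1982; Young, 1995). Suppose that a grouping is returned for $x$. Apply (4) to each nonempty $W=G(\mathcal I)$, multiply by $|W|^{\alpha_G}$, and sum over the groups. For every $\mathcal I$, this gives

$$
\sum_ix_i\big(\Phi(\mathcal I)-\Phi(\mathcal I\cup\{i\})\big)\ge(1-10\varepsilon)\Phi(\mathcal I).
$$

Since $c\cdot x\le K$, some source decreases $\Phi$ by at least $(1-10\varepsilon)\Phi(\mathcal I)/K$ per unit cost. Step 3 therefore ends with $\Phi=0$, which means that the recorded set is feasible.

Let $\Phi_0>\dots>\Phi_s=0$ be the successive values of the potential. Every nonzero value is at least 1. Using $1-t\le\ln(1/t)$ for all steps but the last,

$$
c(\mathcal I)\le\frac K{1-10\varepsilon}\sum_{j=0}^{s-1}\frac{\Phi_j-\Phi_{j+1}}{\Phi_j}\le\frac{K(1+\ln\Phi_0)}{1-10\varepsilon}. \tag{7}
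$$

*A grouping is found.* Fix a feasible $\mathcal J$. Its cost lies between $\max_{i\in\mathcal J}c_i$ and $n$ times this value. Hence some run has

$$
c(\mathcal J)\le K\le(1+\varepsilon)c(\mathcal J),\qquad N(\mathcal J)\le M\le2N(\mathcal J),
$$

and a rule such that $M$ and the rule fit $\mathcal J$. We analyze this run as in the relaxation method of Agmon (1954). By Lemma 3(a) and $\|a\|^2\le n$, every returned vector satisfies

$$
\Big\|x+\frac\varepsilon na-\mathbf 1_{\mathcal J}\Big\|^2\le\|x-\mathbf 1_{\mathcal J}\|^2-\frac{2\varepsilon^2}n+\frac{\varepsilon^2}n.
$$

Projection onto a convex set containing $\mathbf 1_{\mathcal J}$ cannot increase the distance to $\mathbf 1_{\mathcal J}$. The initial squared distance is at most $n$. So at most $n^2/\varepsilon^2$ calls return a vector, and the run finds a grouping.

*The ratio.* Lemma 3(b) gives $\Phi_0\le32\,\varepsilon^{-2/\varepsilon^2}N(\mathcal J)m^{3\varepsilon}$. Substituting in (7) and using $1+\ln32<5$ proves (5).

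We have $(1+\varepsilon)/(1-10\varepsilon)\le1+22\varepsilon$ and $N(\mathcal J)\le m^2$. The factor in (5) is therefore $\ln N(\mathcal J)+O(\varepsilon\ln m+\varepsilon^{-2}\ln(1/\varepsilon))$. Taking $\varepsilon$ of order $(\ln\ln m/\ln m)^{1/3}$ proves (6).

*Running time and precision.* There are polynomially many runs and calls. Each projection is onto a box cut by one halfspace, and can be computed by sorting breakpoints.

For an implementation with finite precision, take $\varepsilon$ rational and put $\zeta=(\varepsilon/(mn))^{10}$. Evaluate powers to additive error $\zeta$, and round $x$ down to multiples of $\zeta$ after each projection. In Lemma 1, split a part only when the computed violation of (2) exceeds $(m+1)\zeta$. Every split is then valid, and (2) holds at the end up to $O(m\zeta)$.

The bounds on $a\cdot(\mathbf 1_{\mathcal J}-x)$, on $\sum_ey(e)$, on the squared distance, and in (4) each change by $O(m^4n\zeta)$. This is negligible compared with $\varepsilon^2/n$, so doubling the limit on calls suffices. A nonzero decrease of $\Phi$ is at least $\varepsilon/m$, so the greedy ratios are obtained with relative error below $\varepsilon$. Only the absolute constants in (5) change, and (6) is unaffected. ∎

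### A.5 Proof of Corollary 1

Let $\mathcal J$ be feasible. If $\theta_q\in F_{\theta_p}(\mathcal J)$, then $(p,q)$ is tolerable. Hence $N(\mathcal J)\le U(\mathcal J)\le N_0$, which gives (a).

For (b), call a row *strict* if it has at most $d$ tolerable entries. A class of $\mathcal J$ that contains a hypothesis with a strict row has at most $d$ members. Every other class involves only non-strict rows. The $q$-th term of $V(\mathcal J)$ is therefore at most $d$ plus the number of critical entries of column $q$ in non-strict rows. Those rows contain at most $md$ critical entries in total, so $V(\mathcal J)\le2md$. ∎

### A.6 Proof of Corollary 2

For $\theta_q\notin F_{\theta_p}(\mathcal I_g)$, the process $X_t=\sqrt{\mu_t(\theta_q)/\mu_t(\theta_p)}$ is a product of $t$ independent nonnegative factors, each with mean at most $\rho$. It is thus a nonnegative supermartingale. Ville's maximal inequality gives

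$$
\Pr\Big[\sup_{t\ge t_0}X_t\ge\sqrt{\mu_{th}}\Big]\le\rho^{t_0}/\sqrt{\mu_{th}}\le\delta/m.
$$

By a union bound, with probability at least $1-\delta$ we have $\mu_t(\theta_q)<\mu_{th}\,\mu_t(\theta_p)$ for all such $q$ and all $t\ge t_0$. Every maximizer of $\mu_t$ then lies in $F_{\theta_p}(\mathcal I_g)$, and feasibility bounds its penalty. ∎

### A.7 Proof of Theorem 2

A *Label Cover* instance is a bipartite multigraph with an alphabet $\Sigma$ and a partial map $\pi_f:\Sigma\to\Sigma$ for each edge $f$. A labeling of the vertices satisfies $f$ if $\pi_f$ sends the label of its left end $v(f)$ to the label of its right end. The *value* is the largest fraction of edges that one labeling satisfies. We use the following result.

**Theorem (Dinur and Steurer, 2014, Corollary 1.4 of the arXiv version).** *For every constant $c>0$, it is NP-hard to distinguish value 1 from value at most $(\log\nu_0)^{-c}$, for Label Cover instances of size $\nu_0$ with $|\Sigma|\le\nu_0$.*

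Take $c=4$. Normalize the edge weights to sum to 1, replace each edge of weight $w$ by $\lceil\nu_0^2w\rceil$ unweighted copies, and delete isolated vertices. This preserves value 1 and raises the value by at most $1/\nu_0$. We may therefore assume that there are $\nu$ edges, where $\nu$ is large, that $\Sigma\subseteq\{0,\dots,\nu-1\}$, and that the value is either 1 or at most $(\ln\nu)^{-3}$.

Fix an integer $k\ge2$. Asymptotic notation below refers to $\nu\to\infty$ with $k$ fixed. Set

$$
g=\lceil\ln\ln\nu\rceil,\qquad\tau=\lceil k^3\ln\nu/g\rceil,\qquad T=g\tau=(k^3+o(1))\ln\nu,\qquad P=T^3.
$$

We need a product form of the partition systems of Naor et al. (1995). The proof follows their method of hashing and splitting.

**Lemma 4.** *In polynomial time one can construct a set $\mathcal H$ of maps $\{0,\dots,P-1\}\to[k]$, and $\nu^{o(1)}$ schemes. A scheme is a pair of maps $z:\Sigma\to\{0,\dots,P-1\}$ and $b:\Sigma\to[g]$. They have the following properties.*

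*(i) $g\ln|\mathcal H|\le T/(k-1)+o(\ln\nu)$.*

*(ii) For every $L\subseteq\Sigma$ with $|L|\le T$ and every $\chi:L\to[k]$, there are a scheme $(z,b)$ and maps $\varphi_1,\dots,\varphi_g\in\mathcal H$ such that $\varphi_{b(\lambda)}(z(\lambda))\ne\chi(\lambda)$ for all $\lambda\in L$.*

*Proof.* A *prohibition* specifies at most $\tau$ distinct positions in $\{0,\dots,P-1\}$ and one forbidden value at each. There are at most $(Pk+1)^\tau=\nu^{O(1)}$ prohibitions. A uniformly random map obeys a given one with probability at least $(1-1/k)^\tau\ge\exp(-\tau/(k-1))$.

By the method of conditional expectations, we can find a map that obeys at least this fraction of any given set of prohibitions. Repeat on the remaining prohibitions until none is left. The resulting family satisfies

$$
|\mathcal H|\le1+\exp\big(\tau/(k-1)\big)\,\tau\ln(Pk+1),
$$

which gives (i).

Create one scheme for each modulus in $[P]$ and each division of $\{0,\dots,P-1\}$ into $g$ consecutive, possibly empty, intervals. Let $z(\lambda)$ be the residue of $\lambda$, and let $b(\lambda)$ be the index of the interval containing $z(\lambda)$. There are at most $P(P+1)^g=\nu^{o(1)}$ schemes.

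Given $L$, the product of the positive differences between its elements is less than $\nu^{T^2}\le2^P$. We have $\operatorname{lcm}(1,\dots,P)\ge2^P$ for $P\ge7$ (Nair, 1982). So some modulus in $[P]$ does not divide this product, and for that modulus $z$ is injective on $L$. Choose the intervals so that each contains at most $\tau$ points of $z(L)$. Then $\chi$ defines one prohibition for each interval, and we choose a map in $\mathcal H$ that obeys it. ∎

*Hypotheses.* Let $h=\lfloor\beta g/(1+\beta)\rfloor$, so that $2h\le g$ and $h\le\beta(g-h)$. A *gadget* consists of a scheme and a tuple of edges $(f_1,\dots,f_k,e_1,\dots,e_k)$, where the $f_j$ share a right end and $v(e_j)=v(f_j)$ for each $j$. Repeated edges are allowed. There are at most $\nu^{2k+o(1)}$ gadgets.

A gadget has one *block* for each choice of $(\varphi_1,\dots,\varphi_{g-2h})\in\mathcal H^{g-2h}$. A block contains

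- one *left* hypothesis for each choice of $(\varphi_{g-2h+1},\dots,\varphi_{g-h})\in\mathcal H^h$, and
- one *right* hypothesis for each choice of $(\varphi_{g-h+1},\dots,\varphi_g)\in\mathcal H^h$.

A left and a right hypothesis in the same block form a *basic pair*. The basic pairs of a gadget correspond bijectively to the vectors in $\mathcal H^g$. Each side of a block has $r=|\mathcal H|^h$ hypotheses. Since $m\ge|\mathcal H|^{g-h}$, we have $r\le m^\beta$. By Lemma 4(i),

$$
\ln m\le\Big(\frac{k^3}{(k-1)(1+\beta)}+2k+o(1)\Big)\ln\nu. \tag{8}
$$

In particular, the construction has polynomial size.

*Sources.* Every source has cost 1 and *marks* a set of hypotheses. Its observation is Bernoulli$(2/3)$ under marked hypotheses and Bernoulli$(1/3)$ under the others. It separates a pair exactly when it marks one member and not the other.

There is a source $(j,e,\sigma)$ for every $j\in[k]$, edge $e$ and label $\sigma\in\Sigma$. It marks hypotheses only in gadgets where $e_j=e$ and $\lambda=\pi_{f_j}(\sigma)$ is defined. In such a gadget, with scheme $(z,b)$, it acts as follows.

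- If $b(\lambda)\le g-h$, it marks the left hypotheses with $\varphi_{b(\lambda)}(z(\lambda))=j$.
- If $b(\lambda)>g-h$, it marks the right hypotheses with $\varphi_{b(\lambda)}(z(\lambda))=j$.

In both cases, the hypothesis and its block determine $\varphi_{b(\lambda)}$. We also number all blocks and add $O(\ln\nu)$ *index sources*, one for each binary digit of the block number. These separate different blocks, and they separate no basic pair.

*Penalties.* Define a graph on $\Theta$ according to the case of the theorem.

- In case (a), join the basic pairs.
- In case (b), join all pairs except those on the same side of the same block.
- In case (c), join every left hypothesis to every right hypothesis.

Fill row $p$ of $\Xi$ with the values $2j/(m(m-1))$ for $0\le j<m$. Put 0 on the diagonal and give the largest values to the neighbors of $\theta_p$. Let $R_{\theta_p}$ be the largest remaining value. Each row sums to 1 and has distinct entries, and its critical entries are exactly those of the neighbors. A row has $r$ critical entries in case (a), and $r$ tolerable entries in case (b).

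In all three cases, a feasible set must separate all basic pairs. Conversely, any set that does so becomes feasible once the index sources are added.

*Completeness.* Suppose that a labeling satisfies every edge. Select the $k\nu$ sources $(j,e,\sigma)$ in which $\sigma$ is the label of $v(e)$. In a given gadget, the $k$ selected sources with $e=e_j$ all have the same projection $\lambda$, namely the label of the common right end. For a basic pair $(\varphi_1,\dots,\varphi_g)$, let $j=\varphi_{b(\lambda)}(z(\lambda))$. The $j$-th of these sources marks exactly one member of the pair. Hence the optimum is at most $k\nu+O(\ln\nu)$.

*Soundness.* Suppose that $\mathcal I$ separates all basic pairs and $|\mathcal I|\le(1-1/k)T\nu$. For each $j$ and each left vertex $v$, choose an edge $e(j,v)$ at $v$ for which the list $\{\sigma:(j,e(j,v),\sigma)\in\mathcal I\}$ is shortest. Call this list $L_j(v)$. Then

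$$
\sum_{j=1}^k\sum_f|L_j(v(f))|\le|\mathcal I|.
$$

Draw a right vertex with probability proportional to its degree, and then draw $f_1,\dots,f_k$ independently and uniformly among its edges. Put $e_j=e(j,v(f_j))$ and $X=\sum_j|L_j(v(f_j))|$. Each $f_j$ is a uniformly random edge, so $\mathbb EX\le(1-1/k)T$. Markov's inequality gives $\Pr[X\le T]\ge1/k$.

We claim that whenever $X\le T$, two of the sets $\Lambda_j=\pi_{f_j}(L_j(v(f_j)))$ intersect. Suppose that they are disjoint. Apply Lemma 4(ii) to their union, with $\chi=j$ on $\Lambda_j$. The resulting scheme and our tuple form a gadget, and the resulting vector is a basic pair in that gadget. The only non-index sources of $\mathcal I$ that can act on the gadget are $(j,e_j,\sigma)$ with $\sigma\in L_j(v(f_j))$. By the choice of the vector, none of them marks either member of the pair. So the pair is not separated, a contradiction.

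It follows that there are fixed indices $j\ne j'$ such that, with probability at least $1/k^3$, both $X\le T$ and $\Lambda_j\cap\Lambda_{j'}\ne\emptyset$. Define a random labeling as follows.

- A left vertex $v$ takes a uniformly random label from $L_j(v)$.
- A right vertex draws a uniformly random incident edge $f'$ and a uniformly random $\sigma'\in L_{j'}(v(f'))$. It takes the label $\pi_{f'}(\sigma')$.

If a list is empty or a projection is undefined, use an arbitrary label. A uniformly random edge $f$, together with the edge $f'$ drawn by its right end, has the same distribution as $(f_j,f_{j'})$. On the event above, both lists have at most $T$ labels and contain labels with equal projections. The expected fraction of satisfied edges is therefore at least $1/(k^3T^2)$, which exceeds $(\ln\nu)^{-3}$ for large $\nu$.

Consequently, if the value is at most $(\ln\nu)^{-3}$, the optimum exceeds $(1-1/k)T\nu$.

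*The gap.* The two bounds on the optimum differ by a factor of at least $(k(k-1)-o(1))\ln\nu$. By (8), this is at least

$$
\left(\frac{k(k-1)}{\frac{k^3}{(k-1)(1+\beta)}+2k}-o(1)\right)\ln m.
$$

The fraction tends to $1+\beta$ as $k\to\infty$. Choosing $k$ large in terms of $\eta$ completes the proof. ∎

### A.8 Proof of Corollary 3

Take the instance of case (c), and keep one source for each distinct nonempty marked set. Form a red clique consisting of these sources and one extra vertex $o$. Add an independent set with $\nu^2$ copies of each hypothesis, and join each copy to the sources that mark its hypothesis. Color the copies of left hypotheses red and the others blue. The result is a split graph in which all closed neighborhoods are distinct.

A feasible information set together with $o$ is a red-blue separating set, since $o$ distinguishes the clique from all copies. Conversely, let $S$ be a separating set with $|S|\le(1-1/k)T\nu<\nu^2$. Every hypothesis has a copy outside $S$. The closed neighborhood of that copy meets $S$ in exactly the selected sources that mark the hypothesis. So the sources in $S$ form a feasible information set.

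The gap $(k(k-1)-o(1))\ln\nu$ is thus preserved. The logarithm of the number of vertices obeys (8) with $\beta=1$ and with $2k+2$ in place of $2k$. Taking $k$ large proves the claim. ∎

## Appendix B. Limitations of the Penalty-Based Greedy Algorithm

The greedy algorithm of Bhargav et al. (2024) maximizes the gain per unit cost in

$$
z(\mathcal I)=\sum_p\min\Big\{1-\max_{\theta_q\in F_{\theta_p}(\mathcal I)}\xi_{pq},\ 1-R_{\theta_p}\Big\}.
$$

Its ratio is not bounded by any function of $m$, so Theorem 1 could not follow from a sharper analysis of that algorithm.

**Example 1.** Let $m=3$ and $0<\eta<1/8$. The first row of $\Xi$ is $(0,\frac12+\eta,\frac12-\eta)$, with $R_{\theta_1}=0$. The other two rows have distinct entries and bound 1. Sources 1, 2 and 3 mark only $\theta_2$, $\theta_3$ and $\theta_1$, respectively. Their costs are $1$, $1$ and $1/(4\eta)$.

The initial gains per unit cost are $2\eta$, $0$ and $2\eta+4\eta^2$. The algorithm selects source 3 and stops, whereas $\{1,2\}$ is feasible at cost 2. The ratio is $1/(8\eta)$, which is unbounded as $\eta\to0$. This run has a single step, so the factor in (1) equals 1. The example therefore also shows that the leading term of (1) must be enlarged when costs are unequal.
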